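# Skipping Local Gradients without Randomness in Decentralized Strongly Convex Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Randomized decentralized methods minimize an average of $m$ smooth convex functions with $\mathcal O((m+\sqrt{m\kappa})\log(1/\epsilon))$ local gradient calls, where $\kappa$ is the condition number. Coin flips decide which agents compute. We ask whether an agent can make this decision by looking at its own function value instead.

We give a deterministic method with the same gradient complexity that uses $\mathcal O(m\sqrt\kappa\log(1/\epsilon))$ function values. Both counts are optimal. We then determine what happens when the method must also keep the optimal communication complexity $\sqrt{\kappa/\alpha}\log(1/\epsilon)$, where $\alpha\ge m^{-2}$ is the spectral gap. For $\kappa\gtrsim m$, the worst-case deterministic gradient complexity becomes

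$$\tilde\Theta\big(m\,\alpha^{1/4}\sqrt\kappa\,\log(1/\epsilon)\big).$$

Thus function values replace the coins completely on a ring, while they save no gradients on a complete graph. The lower bound allows arbitrary messages, arbitrary query points and any dimension-independent number of function values. On the complete graph we also determine the whole trade-off between gradient calls and rounds, up to constant factors.

## 1 Introduction

We consider $m$ agents on a connected undirected network who cooperate to solve

$$\min_{x\in\mathbb R^d} f(x)\triangleq\frac1m\sum_{i=1}^m f_i(x).\tag{1.1}$$

Agent $i$ holds the convex $L$-smooth function $f_i$, and $f$ is $\mu$-strongly convex. We write $\kappa=L/\mu$.

The optimal communication complexity of this problem is $\Theta(\sqrt{\kappa/\alpha}\log(1/\epsilon))$ [9, 17]. Deterministic methods that attain it, such as OPAPC [9], make $\mathcal O(m\sqrt\kappa\log(1/\epsilon))$ local gradient calls. KNOT [1] reduces this count to $\mathcal O((m+\sqrt{m\kappa})\log(1/\epsilon))$ and loses only a logarithmic factor in communication. Its agents compute a gradient only when a Bernoulli variable tells them to. Later work on partial participation also relies on sampling [12, 19].

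Randomness appears unavoidable, because Woodworth and Srebro [18] proved a lower bound of order $m\sqrt\kappa$ for deterministic methods. Their oracle, however, returns the value and the gradient together and charges once for both. Their bound does not say how many of these calls have to produce a gradient. The distinction matters when an agent can measure its loss directly but needs finite differences or an adjoint simulation to differentiate it. We therefore ask:

*Can the agents use their own function values, in place of coins, to decide when to skip a gradient, and what does this cost in communication?*

We answer with the VALue-triggered acceleratEd Token method (VALET) and a matching lower bound. Table 1 summarizes three conclusions.

- Randomness is not needed for the gradient complexity of KNOT. About $\sqrt\kappa$ function values per agent can replace it, and fewer cannot.
- Under optimal communication, the deterministic gradient complexity is $m\alpha^{1/4}\sqrt\kappa$. It decreases as the network becomes less connected, because a slow network leaves time for neighbors to act one after another.
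- On a complete graph, allowing $\tau$ times as many rounds saves a factor $\tau$ in gradient calls, until $\sqrt{m\kappa}$ is reached. On such networks, no deterministic method has both guarantees of KNOT.

**Table 1.** Complexities for $\epsilon\le\kappa^{-2}$, $\alpha\ge m^{-2}$ and $\tau\ge1$, with a factor $\log(1/\epsilon)$ omitted. The lower bound is a worst case over networks and assumes $\kappa\gtrsim m$.

| Method | Deterministic | Gradient calls | Value calls | Rounds |
|---|---|---|---|---|
| OPAPC [9] | yes | $\mathcal O(m\sqrt\kappa)$ | 0 | $\mathcal O(\sqrt{\kappa/\alpha})$ |
| KNOT [1] | no | $\mathcal O(m+\sqrt{m\kappa})$ | 0 | $\tilde{\mathcal O}(\sqrt{\kappa/\alpha})$ |
| VALET, Corollary 2(a) | yes | $\mathcal O(m+\sqrt{m\kappa})$ | $\mathcal O(m\sqrt\kappa)$ | $\mathcal O(m\sqrt\kappa)$ |
| VALET, Corollary 2(b) | yes | $\mathcal O(m+m\alpha^{1/4}\sqrt\kappa)$ | $\mathcal O(m\sqrt\kappa)$ | $\tilde{\mathcal O}(\sqrt{\kappa/\alpha})$ |
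| Complete graph, Theorem 3 | yes | $\mathcal O(m+\sqrt{m\kappa}+m\sqrt\kappa/\tau)$ | $\mathcal O(m\sqrt\kappa)$ | $\mathcal O(\tau\sqrt\kappa)$ |
| Lower bound, Theorem 4 | yes | $\Omega(\sqrt{m\kappa}+m\alpha^{1/4}\sqrt\kappa/\tau)$ | any | if $\mathcal O(\tau\sqrt{\kappa/\alpha})$ |

Deterministic triggers have mostly been used to skip transmissions [4, 20]. The server-side rule of LAG [4] also skips computations, but its proved savings come from unequal smoothness constants.

The closest idea is greedy selection by coordinate-wise duality gaps [6], a relative of the Gauss–Southwell rule [15]. Applying it to MISO [13] inside Catalyst [10] suggests a deterministic bound of $\tilde{\mathcal O}(m+\sqrt{m\kappa})$ gradient calls, although we have not seen this stated. That approach polls the whole network before every gradient call. For $\kappa\ge m$ it spends about $m^{3/2}\sqrt\kappa$ values and $\sqrt{m\kappa}$ network-wide aggregations, each a factor $\sqrt m$ more than VALET.

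**Paper Organization.** Section 2 fixes the model. Section 3 presents VALET and its analysis, Section 4 gives the lower bound, and Section 5 concludes. The proofs are in the appendix.

## 2 Preliminaries

For vectors $a_1,\dots,a_m$, we write $\bar a$ for their mean and $\|a\|_m^2=\frac1m\sum_i\|a_i\|^2$. The associated inner product is $\langle\cdot,\cdot\rangle_m$. We use the assumptions of [1].

**Assumption 1.** *Each $f_i$ is convex and $L$-smooth.*

**Assumption 2.** *The average $f$ is $\mu$-strongly convex. Its minimizer is $x^*$, and $f^*=f(x^*)$.*

**Assumption 3.** *The network has a symmetric gossip matrix $W$ whose off-diagonal entries are supported on its edges, with $0\preceq W\preceq I$ and $\mathrm{null}(I-W)=\mathrm{span}(\mathbf 1)$.*

Let $\alpha=1-\lambda_2(W)$ and let $D$ be the diameter. We use the standard bound $D=\mathcal O(\alpha^{-1/2}\log m)$. To see it, note that a Chebyshev polynomial in $W$ of this degree is within $1/(2m)$ of $\mathbf 1\mathbf 1^\top/m$ in operator norm, so it has no zero entry.

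A method alternates between computation phases and communication rounds. In a phase, agent $i$ may adaptively make *value calls* $f_i(x)$ and *gradient calls* $\nabla f_i(x)$. In a round, it may send a message to each neighbor. The agents know $L$, $\mu$, the network and a starting point $x^0$. Each must output a point $\hat x$ that is *$\epsilon$-suboptimal* in the relative sense

$$f(\hat x)-f^*\le\epsilon\,(f(x^0)-f^*),\qquad \epsilon\le 1/2 .$$

Our algorithms send $\mathcal O(d)$ numbers per message. Our lower bound does not restrict messages.

The known deterministic barrier concerns the sum of the two counts.

**Proposition 1** ([18, Theorem 4]). *Let $m\ge2$, $\kappa>73$ and $\epsilon<1/(3\kappa)$. In sufficiently high dimension, every deterministic method makes $\Omega(m\sqrt\kappa\log(1/(\kappa\epsilon)))$ value and gradient calls in total on some instance.*

A *model* $\ell=(\ell_1,\dots,\ell_m)$ is a tuple of affine functions with $\ell_i\le f_i$. We write $y_i$ for the slope of $\ell_i$. Since $f_i-\ell_i$ is nonnegative and $L$-smooth,

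$$\|\nabla f_i(x)-y_i\|^2\le2L\,(f_i(x)-\ell_i(x))\qquad\text{for all }x.\tag{2.1}$$

## 3 The Algorithm and Main Results

### 3.1 Motivation

Suppose that agent $i$ stores $\ell_i$ and receives a point $u$. One value call tells it whether $f_i(u)-\ell_i(u)\le\theta$. If so, its stored slope is a $\theta$-subgradient at $u$ and can be reused. Otherwise the agent performs a *refresh*, which is the MISO/Finito update [5, 13]:

$$\ell_i'=f_i(u)+\langle\nabla f_i(u),\cdot-u\rangle,\qquad u'=u-\frac{\nabla f_i(u)-y_i}{2L}.\tag{3.1}$$

**Lemma 1.** *If $f_i(u)-\ell_i(u)>\theta$, then for every $x$ the refresh decreases $L\|u-x\|^2+f_i(x)-\ell_i(x)$ by more than $\theta/2$.*

If $u$ travels from agent to agent as a token, the refreshes are therefore paid for by a shared potential, as mistakes are in the perceptron algorithm. Longer routes share this potential among more agents and take more rounds.

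The difficulty is that different agents accept the token at different points. We resolve it by adding a small drift at every visit. The drift includes a consensus force, which makes the *time averages* of the accepted points agree at rate $1/T$ after $T$ sweeps. For routes of length $s$, this solves a proximal subproblem of condition number $\Theta(s)$ to constant accuracy in $\mathcal O(\sqrt s)$ sweeps. The average agent refreshes only $\mathcal O(1)$ times during all these sweeps.

### 3.2 The Algorithm

Fix $s\in[1,m]$ and let $n=\lceil m/\min\{s,\kappa\}\rceil$. Take a breadth-first spanning tree and cut its Euler tour into $n$ *routes* of at most $\lceil2m/n\rceil$ edges each. Assign every agent to one route containing its first visit. Routes without assigned agents are allowed. Set

$$\lambda=\frac{2Ln}{m},\qquad C_0=5400,\qquad\beta=6C_0+\Big\lceil\sqrt{m/n}\Big\rceil,\qquad T=C_0\beta,$$
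$$\eta=\frac1{2L\beta},\qquad\rho=\frac L\beta,\qquad N=\Big\lceil10+5\sqrt{\lambda/\mu}\Big\rceil .$$

Algorithm 1 approximately minimizes $F_c(x)=f(x)+\frac\lambda2\|x-c\|^2$. Its consensus step is a Peaceman–Rachford reflection [11]. For other uses of tokens in decentralized optimization, see [8].

**Algorithm 1** $\texttt{LazyProx}(c,\ell,\theta)$

1. Set $p^0=z^0=c-\bar y/\lambda$ and $w_i^0=y_i-\bar y$.
2. For $k=1,\dots,T$:
   - On all routes in parallel, start a token at $u=p^{k-1}$. Each agent $i$ of the route, in order, does the following.
     - While $f_i(u)-\ell_i(u)>\theta$, refresh $(\ell_i,u)$ by (3.1).
     - Record $u_i^k=u$, $\ell_i^k=\ell_i$ and $y_i^k=y_i$.
     - Set $g_i^k=y_i^k+\lambda(u_i^k-c)-w_i^{k-1}+\rho(u_i^k-z^{k-1})$ and pass on $u=u_i^k-\eta g_i^k$.
   - Let $p^k$ be the mean of the $n$ final tokens.
   - Set $w_i^k=w_i^{k-1}-2\rho(u_i^k-\bar u^k)$ and $z^k=2\bar u^k-z^{k-1}$.
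3. Output $x^+=\frac1T\sum_{k=1}^T\bar u^k$ and $\ell_i^+=\frac{1}{T+\beta}\big(\beta\ell_i^T+\sum_{k=1}^T\ell_i^k\big)$.

The output $\ell^+$ is a convex combination of models, so it is a model. All means are computed exactly on the tree in $\mathcal O(D)$ rounds.

Algorithm 2 accelerates these proximal steps. As in [14], its momentum is driven by the slope of a minorant. Like the conservative methods of [7, 16], it uses undamped momentum with restarts.

**Algorithm 2** VALET

1. Let $\ell_i$ be the tangent of $f_i$ at $x^0$. Set $x=x^0$ and $\Delta=\|\nabla f(x^0)\|^2/(2\mu)$. If $\Delta=0$, output $x$.
2. Repeat the following *stage* $\lceil10\ln(\kappa/\epsilon)\rceil$ times.
   - Set $x_0=x$, $\ell^{(0)}=\ell$, $v_0=0$ and $\theta=\Delta/(300N)$.
   - For $t=1,\dots,N$, set
   $$c_t=x_{t-1}+v_{t-1},\qquad(x_t,\ell^{(t)})=\texttt{LazyProx}(c_t,\ell^{(t-1)},\theta),\qquad v_t=v_{t-1}-\bar y^{(t)}/\lambda .$$
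   - Choose $t\in\{1,\dots,N\}$ with the smallest $f(x_t)$. Set $(x,\ell)=(x_t,\ell^{(t)})$ and replace $\Delta$ by $0.9\Delta$.
3. Output $x$.

### 3.3 Convergence Analysis

A model gives a lower bound on $\min F_c$. We denote this bound and its error by

$$\psi(\ell,c)=\min_x\Big\{\bar\ell(x)+\frac\lambda2\|x-c\|^2\Big\}=\bar\ell(c)-\frac{\|\bar y\|^2}{2\lambda},\qquad\Gamma(\ell,c)=\min F_c-\psi(\ell,c).$$

The subroutine returns a small duality gap at a cost controlled by $\Gamma$.

**Lemma 2.** *Let $\Gamma=\Gamma(\ell,c)$. Algorithm 1 makes at most $m(6\Gamma/\theta+4C_0)$ gradient calls, and*

$$F_c(x^+)-\psi(\ell^+,c)\le\frac{\Gamma}{200}+18\theta .$$

An individual call may be expensive. However, the errors $\Gamma$ sum to $\mathcal O(\Delta)$ over a stage, which gives the next lemma.

**Lemma 3.** *If $f(x)-f^*\le\Delta$ and $\Gamma(\ell,x)\le3\Delta$ at the start of a stage, then both inequalities hold at its end, with the updated $\Delta$. The stage makes $\mathcal O(mN)$ gradient calls.*

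**Theorem 1 (main result).** *Under Assumptions 1 and 2, for every connected network and every $s\in[1,m]$, VALET deterministically returns an $\epsilon$-suboptimal point using*

- *$\mathcal O\big((m+m\sqrt{\kappa/s})\log(\kappa/\epsilon)\big)$ gradient calls,*
- *$\mathcal O\big(m\sqrt\kappa\log(\kappa/\epsilon)\big)$ value calls, and*
- *$\mathcal O\big((s+D)\sqrt\kappa\log(\kappa/\epsilon)\big)$ communication rounds.*

Taking $s=m$ and $s=\alpha^{-1/2}$ gives the two cases in Table 1.

**Corollary 2.** *Let $\epsilon\le1/\kappa$.*

*(a) On every network, $\mathcal O((m+\sqrt{m\kappa})\log(1/\epsilon))$ gradient calls suffice, with $\mathcal O(m\sqrt\kappa\log(1/\epsilon))$ value calls and rounds.*

*(b) If $\alpha\ge m^{-2}$, then $\mathcal O((m+m\alpha^{1/4}\sqrt\kappa)\log(1/\epsilon))$ gradient calls suffice, with $\mathcal O(m\sqrt\kappa\log(1/\epsilon))$ value calls and $\mathcal O(\sqrt{\kappa/\alpha}\,\log m\,\log(1/\epsilon))$ rounds.*

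The usual gossip matrices of a ring or a path have $\alpha=\Theta(m^{-2})$. On these networks, part (a) recovers both guarantees of KNOT without randomness.

On a complete graph, several tests can be run speculatively in one round. This gives a better trade-off.

**Theorem 3.** *On the complete graph, for every $\tau\ge1$, a deterministic method returns an $\epsilon$-suboptimal point using $\mathcal O((m+\sqrt{m\kappa}+m\sqrt\kappa/\tau)\log(\kappa/\epsilon))$ gradient calls, $\mathcal O(m\sqrt\kappa\log(\kappa/\epsilon))$ value calls and $\mathcal O(\tau\sqrt\kappa\log(\kappa/\epsilon))$ rounds.*

## 4 Discussion for the Optimality

Let $m\ge8$ and let $s$ be a positive integer. We call a network *$s$-separated* if it contains disjoint sets $A$ and $B$, of $2\lfloor m/8\rfloor$ agents each, with the following property. Each set is partitioned into *cells* of at most $s$ agents, and any two agents in different cells are at distance at least $s$. Every network is 1-separated.

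**Theorem 4.** *There are absolute constants $c,C>0$ with the following property. Consider an $s$-separated network, and let $\kappa\ge Cm$, $\epsilon\le e^{-12}$ and $\tau\ge1$. Suppose that a deterministic method returns an $\epsilon$-suboptimal point on every instance in $\mathbb R^d$, using at most $G$ gradient calls, $Z$ value calls and*

$$R\le\tau s\sqrt\kappa\,\ln(1/\epsilon)$$

*rounds, where $d\ge Z+4G+R+5$. Then*

$$G\ge c\Big(\sqrt m+\frac{m}{\tau\sqrt s}\Big)\sqrt\kappa\,\ln(1/\epsilon).$$

*This holds even if all $f_i$ are $\mu$-strongly convex quadratics.*

Some condition on $d$ is needed, since $\mathcal O(d)$ values determine the gradient of a quadratic at a point.

The theorem has three consequences when $\kappa\ge Cm$ and $\epsilon\le\kappa^{-2}$.

First, the gradient count in Corollary 2(a) is optimal regardless of communication. By Proposition 1, its value count is optimal among deterministic methods with $o(m\sqrt\kappa\log(1/\epsilon))$ gradient calls.

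Second, the case $s=1$ shows that the trade-off in Theorem 3 is tight for every $\tau$.

Third, the exponent $1/4$ in Corollary 2(b) is correct. Take $k$ paths with $2s$ agents each, where $4\mid k$, and join their first vertices into a clique. The outer halves of the paths serve as cells, so this network is $s$-separated. It has $m=2ks$ agents and diameter $4s-1$. If $\mathcal L$ is the Laplacian of one path, then

$$W=I-\tfrac14\big(I_k\otimes\mathcal L+(I_k-\mathbf 1\mathbf 1^\top/k)\otimes e_1e_1^\top\big)$$

satisfies Assumption 3. The spectra of $\mathcal L$ and $\mathcal L+e_1e_1^\top$ give $\alpha=\sin^2\frac{\pi}{8s+2}=\Theta(s^{-2})$. By Theorems 1 and 4, on this network the deterministic gradient complexity under $\mathcal O(\sqrt{\kappa/\alpha}\log(1/\epsilon))$ rounds is

$$\Theta\big(m\alpha^{1/4}\sqrt\kappa\log(1/\epsilon)\big),$$

with no hidden logarithm.

The proof starts from the quadratic chains of [2, 18]. In [18], the next link of the chain is held by the agents that were not queried, and value calls would expose those agents. We instead give every queried agent a *decoy* link that has the same values as the true link at all earlier queries. Each decoy adds a coordinate to the problem and shortens the chain that strong convexity can support, so decoys must be used sparingly. Our construction shares them between distant cells and needs only $\lceil\sqrt s\rceil$ of them per link during any $s$ consecutive phases.

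## 5 Conclusion

Function values can replace the randomness that KNOT uses to skip gradients, and the price is sequential communication. We determined this price at the optimal communication budget for all spectral gaps, and at every larger budget on the complete graph.

Two questions remain open. On the networks of Section 4, Theorems 1 and 4 differ by up to a factor $\sqrt\tau$ when $\tau$ is large. Also, our lower bound is a worst case over networks, and particular networks such as the planar grid may allow fewer gradients.

The results are theoretical: we have not optimized the constants or run experiments. By Proposition 1, the savings reduce total computation only when values are substantially cheaper than gradients.

---

Appendix A analyzes Algorithm 1, and Appendix B analyzes one stage of Algorithm 2. Appendix C counts the resources, and Appendix D proves the lower bound. We freely use the standard inequalities for smooth and strongly convex functions [3].

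## A Proof of Lemmas 1 and 2

*Proof of Lemma 1.* Let $e=f_i(u)-\ell_i(u)$ and $\delta=\nabla f_i(u)-y_i$. Then

$$\ell_i'(x)-\ell_i(x)=e+\langle\delta,x-u\rangle,\qquad L\|u'-x\|^2-L\|u-x\|^2=\langle\delta,x-u\rangle+\frac{\|\delta\|^2}{4L}.$$

The potential changes by $-e+\|\delta\|^2/(4L)$, which is at most $-e/2$ by (2.1). ∎

The potential is nonnegative, so every while loop terminates.

For Lemma 2, let $x^\circ$ minimize $F_c$, and put $y_i^\circ=\nabla f_i(x^\circ)$ and $w_i^\circ=y_i^\circ-\bar y^\circ$. Optimality gives $\bar y^\circ=\lambda(c-x^\circ)$. Completing the square shows that every model satisfies

$$\Gamma(\ell,c)=f(x^\circ)-\bar\ell(x^\circ)+\frac{\|\bar y-\bar y^\circ\|^2}{2\lambda}.\tag{A.1}$$

Let $\ell^0$ be the input model, and define

$$E_i(x)=f_i(x)-f_i(x^\circ)-\langle y_i^\circ,x-x^\circ\rangle,\qquad H^k=f(x^\circ)-\bar\ell^k(x^\circ),$$
$$U^k=\frac1{4\rho}\|w^k-w^\circ\|_m^2+\frac\rho4\|z^k-x^\circ\|^2,\qquad V^k=\beta\Big(H^k+\frac\lambda2\|p^k-x^\circ\|^2\Big)+U^k,$$
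$$P^k=\frac1m\sum_iE_i(u_i^k)+\frac12H^k+\frac\lambda2\|u^k-x^\circ\|_m^2 .$$

All these quantities are nonnegative. The parameters satisfy

$$2\rho\le\beta\lambda,\qquad\eta\lambda\le1/\beta,\qquad\eta\rho=1/(2\beta^2),\qquad4\beta\le T\le\beta^2/6.\tag{A.2}$$

**Lemma 4.** *If sweep $k$ contains $G_k$ refreshes, then*

$$V^k+P^k+\frac{\beta\theta}{2m}G_k\le V^{k-1}+\theta+\frac3{2\beta^2}(U^{k-1}+U^k).$$

*Proof.* During the sweep, follow the quantity

$$\frac\beta m\Big(L\sum_{\text{tokens }u}\|u-x^\circ\|^2+\sum_i(f_i-\ell_i)(x^\circ)\Big).$$

It starts at $V^{k-1}-U^{k-1}$. By Lemma 1, each refresh lowers it by at least $\beta\theta/(2m)$. The drift at agent $i$ changes it by $\frac1m\big(-\langle g_i^k,u_i^k-x^\circ\rangle+\frac\eta2\|g_i^k\|^2\big)$. Replacing all tokens by their mean does not increase it. Hence

$$V^k-U^k\le V^{k-1}-U^{k-1}-\frac{\beta\theta}{2m}G_k-\langle g^k,u^k-x^\circ\rangle_m+\frac\eta2\|g^k\|_m^2.\tag{A.3}$$

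Put $\tilde w_i=w_i^{k-1}-\rho(u_i^k-z^{k-1})$. Then

$$g^k=(y^k-y^\circ)+\lambda(u^k-x^\circ)-(\tilde w-w^\circ).\tag{A.4}$$

The exit test gives $\ell_i^k(u_i^k)\ge f_i(u_i^k)-\theta$. Therefore

$$\langle y^k-y^\circ,u^k-x^\circ\rangle_m\ge\frac1m\sum_iE_i(u_i^k)+H^k-\theta.\tag{A.5}$$

The consensus update gives

$$\tilde w-w^\circ=\Big(\frac{w^{k-1}+w^k}2-w^\circ\Big)-\frac\rho2(z^k-z^{k-1}),$$
$$u^k-x^\circ=-\frac{w^k-w^{k-1}}{2\rho}+\Big(\frac{z^{k-1}+z^k}2-x^\circ\Big).$$

In each line, the first term has mean zero over the agents and the second is the same for all agents. These two kinds of terms are orthogonal, so

$$\langle\tilde w-w^\circ,u^k-x^\circ\rangle_m=U^{k-1}-U^k,\qquad\|\tilde w-w^\circ\|_m^2\le2\rho(U^{k-1}+U^k).\tag{A.6}$$

By (2.1), $\|y^k-y^\circ\|_m^2\le2LH^k$. Thus (A.2), (A.4) and $\beta\ge3$ imply

$$\frac\eta2\|g^k\|_m^2\le\frac12H^k+\frac\lambda2\|u^k-x^\circ\|_m^2+\frac3{2\beta^2}(U^{k-1}+U^k).$$

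Substituting this bound and (A.4)–(A.6) into (A.3) proves the lemma. ∎

*Proof of Lemma 2.* By (A.1), $\Gamma=H^0+\frac\lambda2\|p^0-x^\circ\|^2$. We also have $\|w^0-w^\circ\|_m^2\le2LH^0$ and $2\rho\le\beta\lambda$. Hence $V^0\le\frac32\beta\Gamma$.

Sum Lemma 4 up to any $k\le T$. By (A.2), its last term contributes at most $\frac12\max_{j\le T}V^j$ in total. With $\mathcal B=3\beta\Gamma+2T\theta$, we obtain

$$\max_{k\le T}V^k\le\mathcal B,\qquad V^T+\sum_{k=1}^TP^k+\frac{\beta\theta}{2m}\sum_{k=1}^TG_k\le\mathcal B.\tag{A.7}$$

This gives the claimed number of gradient calls.

*Primal error.* Let $\hat u_i=\frac1T\sum_ku_i^k$. Telescoping gives $\hat u_i-x^+=(w_i^0-w_i^T)/(2\rho T)$. By (A.7),

$$L\|\hat u-x^+\|_m^2\le\frac{16L\rho\mathcal B}{4\rho^2T^2}=\frac{4\beta\mathcal B}{T^2}\le\frac{\mathcal B}T .$$

Since $E_i$ is nonnegative and $L$-smooth, $E_i(x^+)\le2E_i(\hat u_i)+L\|x^+-\hat u_i\|^2$. Jensen's inequality now gives

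$$F_c(x^+)-F_c(x^\circ)=\frac1m\sum_iE_i(x^+)+\frac\lambda2\|x^+-x^\circ\|^2\le\frac{3\mathcal B}T.\tag{A.8}$$

*Dual error.* By (A.7),

$$f(x^\circ)-\bar\ell^+(x^\circ)=\frac{\beta H^T+\sum_kH^k}{T+\beta}\le\frac{2\mathcal B}T .$$

Adding up all token movements in sweep $k$ yields

$$\beta\lambda(p^k-p^{k-1})+\beta(\bar y^k-\bar y^{k-1})+\bar g^k=0,$$

where $\bar g^k=\bar y^k-\bar y^\circ+\lambda(\bar u^k-x^\circ)+\frac\rho2(z^k-z^{k-1})$. Sum over $k$ and use $\lambda p^0+\bar y^0=\lambda x^\circ+\bar y^\circ$. This gives

$$(T+\beta)(\bar y^\circ-\bar y^+)=\beta\lambda(p^T-x^\circ)+\lambda T(x^+-x^\circ)+\frac\rho2(z^T-z^0).$$

By (A.7), the squared norms of the three terms on the right are at most $2\beta\lambda\mathcal B$, $2\lambda T\mathcal B$ and $4\rho\mathcal B\le2\beta\lambda\mathcal B$. Since $\beta\le T/4$, their sum has norm at most $2\sqrt{2\lambda T\mathcal B}$. Thus $\|\bar y^+-\bar y^\circ\|^2/(2\lambda)\le4\mathcal B/T$, and (A.1) gives $\Gamma(\ell^+,c)\le6\mathcal B/T$.

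Together with (A.8), the duality gap is at most $9\mathcal B/T=\Gamma/200+18\theta$. ∎

## B Proof of Lemma 3

Throughout this proof, $\Delta$ has its value from the start of the stage. Write

$$\delta_t=f(x_t)-f^*,\qquad K_t=\frac\lambda2\|v_t\|^2,\qquad S_t=\frac\lambda2\|x_t-c_t\|^2,\qquad Y_t=\frac{\|\bar y^{(t)}\|^2}{2\lambda},$$
$$M_t=\min F_{c_t},\qquad\Gamma_t=\Gamma(\ell^{(t-1)},c_t),\qquad e_t=F_{c_t}(x_t)-\psi(\ell^{(t)},c_t).$$

Let $\mathcal E=\sum_{t=1}^Ne_t$ and $\mathcal H=\Delta+\mathcal E$. Completing the square gives

$$e_t=(f-\bar\ell^{(t)})(x_t)+\frac\lambda2\|x_t-c_t+\bar y^{(t)}/\lambda\|^2 .$$

Consequently,

$$0\le(f-\bar\ell^{(t)})(x_t)\le e_t,\qquad(f-\bar\ell^{(t)})(x_t)+Y_t\le2e_t+2S_t.\tag{B.1}$$

*Energy.* We have $e_t=f(x_t)+S_t-\bar\ell^{(t)}(c_t)+Y_t$. Moreover,

$$\bar\ell^{(t)}(c_t)\le f(x_{t-1})+\langle\bar y^{(t)},v_{t-1}\rangle,\qquad K_t=K_{t-1}-\langle\bar y^{(t)},v_{t-1}\rangle+Y_t .$$

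Thus $\delta_t+K_t+S_t\le\delta_{t-1}+K_{t-1}+e_t$, and

$$\delta_t+K_t+\sum_{j\le t}S_j\le\mathcal H\qquad(0\le t\le N).\tag{B.2}$$

*Total error.* The map $c\mapsto\psi(\ell^{(t)},c)$ is affine with slope $\bar y^{(t)}$, and $\psi(\ell^{(t)},c_t)\ge M_t-e_t$. Since $c_{t+1}-c_t=(x_t-c_t)+v_t$,

$$\Gamma_{t+1}\le M_{t+1}-M_t+e_t-\langle\bar y^{(t)},x_t-c_t\rangle-\langle\bar y^{(t)},v_t\rangle .$$

Here $-\langle\bar y^{(t)},x_t-c_t\rangle\le Y_t+S_t$ and $-\langle\bar y^{(t)},v_t\rangle=K_t-K_{t-1}+Y_t$. By (B.1),

$$\Gamma_{t+1}\le M_{t+1}-M_t+K_t-K_{t-1}+5e_t+5S_t .$$

Sum over $1\le t<N$. By (B.2), $M_N-M_1\le\delta_N+S_N\le\mathcal H$ and $K_{N-1}+5\sum_{t<N}S_t\le5\mathcal H$. Adding $\Gamma_1\le3\Delta$ gives

$$\sum_{t=1}^N\Gamma_t\le9\Delta+11\mathcal E .$$

Lemma 2 now yields $\mathcal E\le(9\Delta+11\mathcal E)/200+0.06\Delta$. Hence

$$\mathcal E\le\Delta/8,\qquad\mathcal H\le9\Delta/8,\qquad\sum_t\Gamma_t\le11\Delta .$$

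The stage therefore makes at most $m(66\Delta/\theta+4C_0N)=\mathcal O(mN)$ gradient calls.

*Progress.* We use a discrete form of the virial identity. Let $I_t=\lambda\langle v_t,x_t-x^*\rangle$. By (B.1) and $\bar\ell^{(t)}(x^*)\le f^*$,

$$\begin{aligned}
\delta_t&\le e_t+\langle\bar y^{(t)},x_t-x^*\rangle\\
&=e_t+I_{t-1}-I_t+\lambda\langle v_{t-1},v_{t-1}+x_t-c_t\rangle\\
&\le e_t+I_{t-1}-I_t+3K_{t-1}+S_t .
\end{aligned}$$

Let $\delta=\min_{1\le t\le N}\delta_t$. By (B.2) and $K_0=0$, we have $K_{t-1}\le\mathcal H-\delta$ for every $t$. Also $I_0=0$, and strong convexity gives

$$|I_N|\le2\sqrt{\lambda/\mu}\,\sqrt{K_N\delta_N}\le\sqrt{\lambda/\mu}\,\mathcal H .$$

Summing over $t$, we get

$$4N\delta\le\big(3N+2+\sqrt{\lambda/\mu}\big)\mathcal H\le3.2N\mathcal H .$$

So $\delta\le0.9\Delta$. Finally, for the selected index $t$, (B.1) gives

$$\Gamma(\ell^{(t)},x_t)\le(f-\bar\ell^{(t)})(x_t)+Y_t\le2\mathcal E+2\mathcal H\le2.5\Delta\le3\cdot0.9\Delta .\qquad∎$$

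## C Proof of Theorems 1 and 3

*Proof of Theorem 1.* The initial value of $\Delta$ satisfies

$$f(x^0)-f^*\le\Delta\le\kappa\,(f(x^0)-f^*).$$

Since $m/n\le\kappa$, we have $\lambda\ge\mu$. Hence $\Gamma(\ell,x^0)\le\|\nabla f(x^0)\|^2/(2\lambda)\le\Delta$, and Lemma 3 applies to every stage. The output is $\epsilon$-suboptimal because $0.9^{10}<1/e$.

We have $N=\mathcal O(\sqrt{\kappa n/m})$, $T=\mathcal O(\sqrt{m/n})$ and $n\le2m/\min\{s,\kappa\}$. A stage thus makes $\mathcal O(mN)=\mathcal O(m+m\sqrt{\kappa/s})$ gradient calls and $NT=\mathcal O(\sqrt\kappa)$ sweeps.

An agent makes one value call per sweep, one per refresh and one per point $x_t$. This gives $\mathcal O(m\sqrt\kappa)$ value calls per stage.

A sweep takes $\mathcal O(s)$ rounds to move the tokens and $\mathcal O(D)$ rounds to compute and broadcast the means. Each call of Algorithm 1 requires only a constant number of further means. Multiplying by the number of stages completes the proof. ∎

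*Proof of Theorem 3.* Let $b=\lfloor\min\{\tau^2,m,\kappa\}\rfloor$. Split the agents into $b$ groups of size at most $2m/b$, and give a group $I$ the function $\frac bm\sum_{i\in I}f_i$. These $b$ functions are convex and $2L$-smooth, and their average is $f$.

One coordinator simulates VALET on these functions with a single route. A stage has $\mathcal O(\sqrt\kappa)$ sweeps and $\mathcal O(\sqrt{b\kappa})$ refreshes. A refresh costs $\mathcal O(1)$ rounds and at most $2m/b$ gradient calls. This gives $\mathcal O(m\sqrt{\kappa/b})$ gradient calls per stage.

As long as no test fails, the coordinator can predict the path of the token. It computes the next $\lceil\sqrt b\rceil$ test points of the sweep, or all remaining ones if there are fewer. It obtains their values in one poll of $\mathcal O(1)$ rounds and discards everything after the first failed test.

Every poll passes $\lceil\sqrt b\rceil$ tests, completes a sweep, or causes a refresh. So a stage has $\mathcal O(\sqrt{b\kappa})=\mathcal O(\tau\sqrt\kappa)$ polls. Each poll makes $\mathcal O(m/\sqrt b)$ value calls, giving $\mathcal O(m\sqrt\kappa)$ per stage. ∎

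## D Proof of Theorem 4

We may assume $x^0=0$ and $G\ge1$. Group the computation phases into *epochs* of $s$ consecutive phases. Put

$$\Lambda=\ln(1/\epsilon),\qquad E=2\tau\sqrt\kappa\,\Lambda,\qquad m_0=\lfloor m/8\rfloor,\qquad\sigma=\lceil\sqrt s\rceil,\qquad r=\lceil Em_0/G\rceil,$$
$$M=1+2\min\{\sigma r,m_0\},\qquad h=\frac{L-\mu}9,\qquad\nu=\sqrt{\mu M/h}.$$

There are at most $E$ epochs, and $m_0\ge m/16$. Since $M\le m$, a large enough $C$ ensures $\nu\le1/384$.

### D.1 The instance

Fix a unit vector $v_0$ and let $\phi(x)=\frac\mu2\|x\|^2-\langle v_0,x\rangle$. We construct *links* $j=1,\dots,J$. Link $j$ owns a direction $v_j$ and some pairs of decoy directions $(e,e')$. All directions, including $v_0$, are orthonormal. The link also assigns a vector $a_{i,j}$ to every $i\in A$. The final functions are

$$f_i(x)=\phi(x)+\frac{h\nu}2\langle v_J,x\rangle^2+\frac h2\begin{cases}\sum_{j}\langle a_{i,j},x\rangle^2,&i\in A,\\ \sum_{(e,e')}\langle e-e',x\rangle^2,&i\in B,\\0,&\text{otherwise}.\end{cases}\tag{D.1}$$

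We choose these vectors while simulating the method. A *fresh* direction is a unit vector orthogonal to all earlier directions and to all query points seen so far, including those of unanswered calls. Calls outside $A\cup B$ are always answered using $\phi$.

An epoch contains only $s-1$ communication rounds. Within an epoch, therefore, an answer in one cell cannot affect a call in another cell. Given the earlier epochs, the calls of a cell form a sequence in which each call is determined by the previous answers in that cell. We may advance the cells in any order.

At the start of each epoch, we run the cells of $B$ to the end of the epoch. We answer their calls using $\phi$ and the terms of the decoy pairs chosen so far.

For the cells of $A$, one link $j$ is open at any time. When it opens, all agents of $A$ are *unmarked*, and every cell $\mathcal C\subset A$ receives the vector $b_{\mathcal C}=v_{j-1}$. A call by $i\in\mathcal C$ is answered using

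$$\phi(x)+\frac h2\sum_{l<j}\langle a_{i,l},x\rangle^2+\frac h2\langle a,x\rangle^2,\qquad a=\begin{cases}a_{i,j},&i\text{ marked},\\b_{\mathcal C},&i\text{ unmarked}.\end{cases}\tag{D.2}$$

The simulation of a link consists of *windows*. A window runs the following steps for $q=1,2,\dots$

1. Advance every cell of $A$ until it finishes the epoch or one of its unmarked agents requests a gradient. If no request is pending, end the window and the epoch.
2. If $q\le\sigma$, choose a fresh direction $e_q$.
3. Serve the pending requests one at a time. For a request by $i\in\mathcal C$, mark $i$, define $a_{i,j}$ as follows, and then answer by (D.2).
   - If $q\le\sigma$, set $a_{i,j}=b_{\mathcal C}-(1-\frac{q-1}\sigma)e_q$. Then subtract $e_q/\sigma$ from $b_{\mathcal C}$.
   - If $q>\sigma$, set $a_{i,j}=b_{\mathcal C}$.

   As soon as $m_0$ agents are marked, end the window and leave any other requests pending.

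At the end of a window, choose a fresh partner $e_q'$ for each of its directions $e_q$. Add $e_q'/\sigma$ to every $b_{\mathcal C}$ from which $e_q/\sigma$ was subtracted.

The link then closes if it has $m_0$ marked agents, if it has had $r$ windows, or if the computation is over. On closing, choose a fresh $v_j$ and set $a_{i,j}=b_{\mathcal C}-v_j$ for each unmarked $i\in\mathcal C$. For the last link $J$, also take $v_J$ orthogonal to the output $\hat x$ of one fixed agent.

**Lemma 5.** *The construction has the following properties.*

*(a) Each link owns at most $M$ directions and leaves at least $m_0$ agents of $A$ unmarked.*

*(b) If $i$ is marked in link $j$, then $a_{i,j}$ is a combination of $v_{j-1}$ and the decoys of link $j$ whose coefficients sum to zero.*

*(c) If $i$ is unmarked in link $j$, then $a_{i,j}=v_{j-1}-v_j-\frac1\sigma\sum(e-e')$, where the sum runs over at most $s$ distinct pairs of link $j$.*

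*(d) Each $f_i$ in (D.1) is $\mu$-strongly convex and $L$-smooth.*

*(e) All answers agree with (D.1), and $J\le2G/m_0+1$.*

*Proof.* (a) A window creates at most $\sigma$ pairs, and a link has at most $r$ windows. Each pair is accompanied by at least one marking, and a link has at most $m_0$ markings.

(b) At the start of a window, the coefficients of $b_{\mathcal C}$ sum to one. A cell with a pending request at step $q$ was served at every earlier step of that window. Its coefficient sum is therefore $\max\{1-(q-1)/\sigma,0\}$, and step 3 cancels this sum in $a_{i,j}$.

(c) Every subtraction from $b_{\mathcal C}$ marks a new agent of $\mathcal C$, and $|\mathcal C|\le s$.

(d) The same count gives $\|b_{\mathcal C}\|^2\le1+2s/\sigma^2\le3$ at all times, so $\|a_{i,j}\|^2\le4$. For fixed $i$, the vectors $a_{i,j}$ with even $j$ are mutually orthogonal, and so are those with odd $j$. Hence $\sum_ja_{i,j}a_{i,j}^\top\preceq8I$. The corresponding matrix for $i\in B$ is at most $2I$. Every Hessian thus lies between $\mu I$ and $(\mu+9h)I=LI$.

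(e) Consider a query point $x$. The terms of (D.1) that were omitted from its answer involve only directions chosen later. These terms have zero value and zero gradient at $x$. An unmarked agent receives only values, and its final $a_{i,j}$ differs from the current $b_{\mathcal C}$ only in directions chosen later. So $\langle a_{i,j},x\rangle=\langle b_{\mathcal C},x\rangle$, and all answers are consistent.

The simulation respects the budgets $G$ and $Z$. Otherwise we could close the construction at the first excess call and obtain a valid instance on which the method exceeds its budget.

At most $G/m_0$ links close because of markings. Every other link except the last contains the ends of $r$ epochs. Hence $J\le G/m_0+E/r+1\le2G/m_0+1$.

Finally, there are at most $R+1$ epochs, so also $J\le G+R+2$. We use at most $J+1+2G$ directions and $G+Z+1$ points, including the output. The assumption on $d$ therefore guarantees that fresh directions exist. ∎

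### D.2 The minimizer decays slowly

Let $\Pi_l$ be the projection onto the directions owned by link $l$. Define

$$Q_l(x)=\frac hm\sum_{i\in A}\langle a_{i,l},x\rangle^2+\frac{2m_0h}m\sum_{(e,e')\text{ in link }l}\langle e-e',x\rangle^2,$$
$$\mathcal T_j(x)=h\nu\langle v_J,x\rangle^2+\sum_{l>j}\big(Q_l(x)+\mu\|\Pi_lx\|^2\big).$$

Write $z_j=\langle v_j,x^*\rangle$.

**Lemma 6.** *For $0\le j\le J$,*

$$\frac h{32}\sum_{l>j}(z_{l-1}-z_l)^2\le\mathcal T_j(x^*)\le3h\nu z_j^2 .$$

*Proof.* Let $i$ be unmarked in link $l$. Lemma 5(c), the Cauchy–Schwarz inequality and $s\le\sigma^2$ give

$$(z_{l-1}-z_l)^2\le2\langle a_{i,l},x^*\rangle^2+2\sum_{(e,e')\text{ in link }l}\langle e-e',x^*\rangle^2 .$$

Summing over $m_0$ unmarked agents yields $Q_l(x^*)\ge\frac{m_0h}{2m}(z_{l-1}-z_l)^2$. This proves the first inequality.

The coordinates owned by links $l>j$ enter $f$ only through $\frac12\mathcal T_j$. So $x^*$ minimizes $\mathcal T_j$ over these coordinates, with $z_j$ fixed. Compare it with the vector $x$ for which $\langle v_l,x\rangle=(1-\nu)^{l-j}z_j$ and every decoy coordinate of link $l$ equals $\langle v_{l-1},x\rangle$.

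At this vector, the decoy pairs contribute zero to $Q_l$. The marked agents also contribute zero, by Lemma 5(b). Since $\mu M=h\nu^2$,

$$Q_l(x)+\mu\|\Pi_lx\|^2\le2h\nu^2(1-\nu)^{2(l-1-j)}z_j^2 .$$

These terms sum to at most $2h\nu z_j^2$. The remaining term of $\mathcal T_j$ is at most $h\nu z_j^2$. ∎

### D.3 Completing the proof

By Lemma 6 and the Cauchy–Schwarz inequality, $(z_{j+k}-z_j)^2\le96k\nu z_j^2$. Hence $|z_{j+k}|\ge|z_j|/2$ whenever $k\le1/(384\nu)$. Since $\lfloor1/(384\nu)\rfloor\ge1/(768\nu)$, iterating gives

$$|z_J|\ge2^{-768\nu J-1}|z_0| .$$

The function $f$ is quadratic, and $x^*$ lies in the span of the chosen directions. Using $\mu\le h\nu$,

$$0<f(0)-f^*=\tfrac12\big(\mu z_0^2+\mathcal T_0(x^*)\big)\le2h\nu z_0^2 .$$

On the other hand, $\hat x\perp v_J$ and $\nabla^2f\succeq h\nu\,v_Jv_J^\top$. So $f(\hat x)-f^*\ge\frac12h\nu z_J^2$, and it follows that $\epsilon\ge\frac1{16}\,4^{-768\nu J}$.

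Taking logarithms and using Lemma 5(e) and $\nu\le1/384$, we obtain

$$\Lambda\le3+1065\,\nu J\le6+2130\,\nu G/m_0 .$$

Since $\Lambda\ge12$ and $\nu^2=9M/(\kappa-1)$, there is an absolute constant $c_1>0$ such that

$$G\ge c_1m\Lambda\sqrt{\kappa/M}.\tag{D.3}$$

The bound $M\le m$ gives $G\ge c_1\sqrt{m\kappa}\,\Lambda$, which is the first term in the theorem.

For the second term, suppose first that $G\ge Em_0$. Then $G\ge m\sqrt\kappa\,\Lambda/8$, which suffices. Otherwise $r\le2Em_0/G$, so

$$M\le3\sigma r\le\frac{12\sqrt s\,Em_0}{G}\le\frac{3\tau m\sqrt{s\kappa}\,\Lambda}{G}.$$

Substituting this into the square of (D.3) gives

$$G\ge\frac{c_1^2}{3}\cdot\frac{m\sqrt\kappa\,\Lambda}{\tau\sqrt s}.$$

Averaging the two lower bounds proves the theorem. ∎
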